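\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\diam}{\operatorname{diam}}

\title{Decentralized Byzantine Policy Gradient with Few Common Random Bits:\\ Exact Minimax Error and the Price of a Public Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized Byzantine fault-tolerant policy gradient (PG), $K$ agents keep their parameters close by averaging agreement and then let a common coin select the iterate they output. It has been suggested that a pseudorandom generator with a public seed can replace this coin. We ask how much common randomness is needed, and how much of it must be secret. We consider an $L$-smooth return with range $\Delta$, an adaptive omniscient adversary, and protocols with somewhat fewer than $\sqrt K$ rounds. Suppose the agents share $b$ secret random bits and may end up with $\ell$ different policies. We show that as $K\to\infty$, the minimax squared error, counting both gradient norm and disagreement, is exactly $2^{-b}L\Delta/\ell$. We then add an unlimited public seed. With $n\ge 4^b$ trajectories per agent, the optimal probability of missing a fixed small accuracy is $\Theta(2^{-b}n^{-1/2})$. In particular, mean squared error $\epsilon^2$ requires $\Omega(\epsilon^{-4})$ trajectories with a public seed alone, whereas $O(\epsilon^{-3})$ suffice with $2\log_2(1/\epsilon)+O(1)$ secret bits. The lower bounds hold for one-step Markov decision processes with a single policy parameter.
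\end{abstract}

\section{Introduction}
In federated reinforcement learning, several agents learn one task from their own trajectories. A server that combines their updates has to be trusted. Jordan, Gr\"otschla, Fan and Wattenhofer \cite{jordan} remove it: their algorithm \textsc{DecByzPG} tolerates a moving set of Byzantine agents and needs only logarithmically many communication rounds per iteration. It avoids exact consensus by using averaging agreement \cite{jungle}.

One shared resource remains. The algorithm calls a subroutine \textbf{Common-Sample}, which among other things selects the iterate that everyone outputs. The authors suggest implementing it by a pseudorandom generator seeded from the common initialization. Their adversary is omniscient, however, and would know that seed. The algorithm of \cite{jungle} selects its output from a common seed as well.

It is therefore natural to treat the coin as a resource, next to trajectories and rounds. How accurate can the agents be with a given number of common random bits? Does it matter whether the adversary sees these bits in advance? To our knowledge, neither question has been studied for agents that learn while they communicate.

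\textbf{Our contributions} are the following.
\begin{itemize}
\item We give a protocol, \textsc{CoinPG}, that tosses a single $m$-sided coin at the end and leaves the agents with at most $\ell$ policies. Its squared errors, \emph{summed over all $m$ outcomes}, are at most $(1+\xi)L\Delta/\ell$ in expectation, for any $\xi>0$ (Theorem \ref{thm:upper}).
\item Our main result is an exact converse. Against every fast protocol, an adversary with $o(K)$ corruptions can distribute a budget $L\Delta/\ell$ of squared error over the outcomes of the coin in any way it likes (Theorem \ref{thm:lower}). This determines the minimax mean squared error for every finite coin, and the minimax failure probability for fair coins, including the constants.
\item We show that a public seed of any length is a poor substitute for secret bits. For a fixed accuracy we give matching bounds on the failure probability, in which one secret bit is worth four times as many trajectories (Theorem \ref{thm:public}). A public seed alone cannot improve on the exponent in the $O(\epsilon^{-4})$ sample complexity of \cite{jordan}, while a secret coin can.
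\item Both lower bounds come from one steering lemma. It places the steepest points of the return at prescribed quantiles of the agents' outputs, simultaneously for all outcomes of the coin.
\end{itemize}

Section \ref{sec:bg} reviews related work and Section \ref{sec:setup} fixes the model. Section \ref{sec:upper} presents \textsc{CoinPG}, Section \ref{sec:lower} the matching lower bound, and Section \ref{sec:public} the results on public seeds.

\section{Background \& Related work}\label{sec:bg}

\textbf{Policy gradient and random iterates.} A policy $\pi_\theta$, $\theta\in\R^d$, induces a distribution $p(\tau\mid\theta)$ over trajectories of a Markov decision process (MDP) and has expected return $J(\theta)$. A single agent reaches $\E\|\nabla J\|^2\le\epsilon^2$ with $O(\epsilon^{-3})$ trajectories by recursive variance reduction \cite{xu,page}. Such guarantees usually hold for a random iterate, following \cite{ghadimi}. In \cite{jordan,jungle} the random index has to be common to all agents. This gives upper bounds of order $1/T$ from a $T$-sided coin, with no converse.

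\textbf{Fault-tolerance.} A secret common coin gives Byzantine agreement in a constant expected number of rounds \cite{rabin}. With private coins only, $O(\log K)$ rounds suffice against a static adversary \cite{gpv}. Against an adaptive full-information adversary with linearly many faults, $\Omega(\sqrt{K/\log K})$ rounds are necessary \cite{bb}; see \cite{hko,dp} for later work. These bounds concern binary inputs. Our agents have no inputs, share one environment, and may output any stationary point.

Our proof uses several ideas from this literature. Chains of indistinguishable executions are classical \cite{dm}. They were made multidimensional in \cite{chlt} and applied to randomized protocols in \cite{cms}. We amplify the resulting small failure probability with Marton's coupling \cite{marton}, viewed as an online tampering attack as in \cite{emm}.

\textbf{Replicability.} Replicable learners reach the same output from a shared seed without communicating \cite{ilps}. The number of shared bits and its relation to list size are studied in \cite{dixon,cmy,hm}, with lower bounds from fixed-point theorems. The random threshold and the $n^{-1/2}$ rate in Section \ref{sec:public} are modeled on the coin problem of \cite{ilps}. Lower bounds for replicability do not apply to agents that communicate, and they do not distinguish secret from public randomness.

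\section{Setup and Assumptions}\label{sec:setup}
\subsection{Distributed Computing Setup}
There are $K$ agents and $R$ synchronous all-to-all rounds. In each round an agent samples trajectories under policies of its choice, flips private coins, and then sends its messages. It samples at most $n\geq1$ trajectories in total. After round $R$, agent $k$ outputs a function $\theta^{(k)}$ of its local state.

\begin{assumption}[Byzantine agents]\label{ass:byz}
Fix $\alpha\in(0,1/3)$. The adversary knows the environment and sees all local states. In each round, after seeing that round's samples, it selects at most $\alpha K$ agents and replaces their outgoing messages arbitrarily. It cannot alter local states or see future randomness. The agents not selected in the last round are called honest.
\end{assumption}

This follows \cite{jordan}, which does not specify whether the Byzantine set may depend on the samples. We allow this, and our lower bounds use it. The adversaries we construct never release an agent, while the guarantees of our protocols hold at all $K$ agents.

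\begin{definition}[Common randomness]
A \emph{secret coin} is an independent random variable $c\in[m]$, handed to all agents at a time the protocol specifies. The adversary learns it no earlier. It is \emph{fair} if it is uniform. A \emph{public seed} is a random string of any length, independent of the environment, that the agents and the adversary know from the start.
\end{definition}

A seed that is fixed in advance is simply part of the protocol. Having no secret coin means $m=1$.

\begin{definition}[Fast protocol]
A protocol, given for every $K$, is \emph{fast} if $R^2\log K+R\log n=o(K)$.
\end{definition}

Fast protocols may send messages of any size, including raw trajectories. Some limit on $R$ is needed, since $O(K)$ rounds allow exact agreement against an adversary that never releases an agent.

\subsection{Reinforcement Learning Assumptions}
All agents act in the same MDP and know the policy class.

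\begin{assumption}[Return and estimator]\label{ass:rl}
$J$ is $L$-smooth and $\sup J-\inf J\le\Delta$. For $\tau\sim p(\cdot\mid\theta)$, the estimators
\[
g(\tau\mid\theta)\qquad\text{and}\qquad g(\tau\mid\theta,\theta'):=g(\tau\mid\theta)-\frac{p(\tau\mid\theta')}{p(\tau\mid\theta)}\,g(\tau\mid\theta')
\]
are unbiased for $\nabla J(\theta)$ and $\nabla J(\theta)-\nabla J(\theta')$, with variances at most $\sigma^2$ and $\bar L^2\|\theta-\theta'\|^2$.
\end{assumption}

Assumptions 2--5 and Proposition 1 of \cite{jordan} imply this, with $\bar L^2=2L_g^2+2C_g^2W$ in their notation. In the lower bounds we assume $\sigma\ge4\sqrt{L\Delta}$ and $\bar L\ge4L$. The hard instances also satisfy the assumptions of \cite{jordan}. All proofs take $L=\Delta=1$, which is achieved by rescaling the rewards and $\theta$.

For a set $\mathcal G$ of agents, let $\diam(\mathcal G)$ be the largest distance between their outputs.

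\begin{definition}[Error with $\ell$ policies]
$\Err_\ell$ is the minimum, over partitions of the honest agents into at most $\ell$ groups, of
\[
\max_{\text{groups }\mathcal G}\ \Big(\max_{k\in\mathcal G}\|\nabla J(\theta^{(k)})\|+L\diam(\mathcal G)\Big).
\]
\end{definition}

The case $\ell=1$ asks for stationarity and agreement together, as collaborative learning does \cite{jungle}. Theorem 2 and Lemma 2 of \cite{jordan} assert these two properties for a large set of good agents. The case $\ell=K$ asks for stationarity alone, like Definition 2 of \cite{jordan}, and needs no coin.

\section{Decentralized PG with a secret coin}\label{sec:upper}

\subsection{Method}
Each agent maintains the recursive gradient estimator of \cite{xu}, proposes a step, and runs approximate agreement on the proposals. The subroutine $\textbf{Agree}_\kappa$ is $\kappa$ rounds of the fault-tolerant midpoint rule \cite{dlpsw,wl}. In each round every agent broadcasts its vector. It then replaces each coordinate by the midpoint of the $\lceil K/3\rceil$-th smallest and the $\lceil K/3\rceil$-th largest value received, reading missing values as $0$.

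The output rule is new. The agents take small steps and mark $m\ell$ widely spaced checkpoints. The coin selects $\ell$ of them, and each agent takes the one that looks best to it.

\begin{algorithm}[ht]
\caption{\textsc{CoinPG} at agent $k$, in units where $L=\Delta=1$}
\begin{algorithmic}[1]
\State \textbf{input:} $\theta_0$, step size $\eta$, spacing $w$, epoch length $T_0$, batch sizes $N$ and $B$, rounds $\kappa$
\State $\theta_0^{(k)}\gets\theta_0$ and $T\gets(m\ell+1)w$
\For{$t=0,\dots,T-1$}
\If{$T_0$ divides $t$}
\State $v_t^{(k)}\gets$ mean of $g(\tau\mid\theta_t^{(k)})$ over $N$ fresh trajectories
\Else
\State $v_t^{(k)}\gets v_{t-1}^{(k)}+{}$ mean of $g(\tau\mid\theta_t^{(k)},\theta_{t-1}^{(k)})$ over $B$ fresh trajectories
\EndIf
\State $\theta_{t+1}^{(k)}\gets\textbf{Agree}_\kappa\big(\theta_t^{(k)}+\eta v_t^{(k)}\big)$
\EndFor
\State receive the coin $c$ and let $I_c=\{iw:(c-1)\ell<i\le c\ell\}$
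\State \textbf{output:} $\theta_t^{(k)}$ for a $t\in I_c$ that minimizes $\|\theta_{t+1}^{(k)}-\theta_t^{(k)}\|$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis and Sample Complexity}
The coin arrives after the last message. Hence each run defines an error $\Err_\ell(c)$ for every outcome $c$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:byz} and \ref{ass:rl} hold and let $\xi>0$. With suitable parameters, \textsc{CoinPG} uses $O(m\ell)$ rounds and $O(\ell(m\ell)^{3/2})$ trajectories per agent, and for every $K$, $d$ and adversary,
\[
\E\Big[\Big(\ell\sum_{c=1}^m\Err_\ell(c)^2-L\Delta\Big)_+\Big]\le\xi L\Delta .
\]
The hidden constants depend only on $\xi$, $\alpha$, $\sigma^2/(L\Delta)$ and $\bar L/L$.
\end{theorem}

\begin{corollary}\label{cor:upper}
With $2\log_2(1/\epsilon)+O(1)$ fair secret bits, \textsc{CoinPG} achieves $\E[\Err_1^2]\le\epsilon^2$ in $O(\epsilon^{-2})$ rounds with $O(\epsilon^{-3})$ trajectories per agent.
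\end{corollary}

The proofs are in Appendix \ref{app:upper}. We do not aim at a speed-up in $K$. The sharp constant has a simple source. A gradient of norm $h$ at an isolated checkpoint has to build up and then decay, and each of the two phases gains return at least about $h^2/(2L)$. The next lemma makes this precise.

\begin{lemma}\label{lem:check}
Let $L=\Delta=1$, $\eta\le1/4$, $w\ge\eta^{-2}$ and $T=(q+1)w$. Suppose $\|\theta_{t+1}-\theta_t-\eta\nabla J(\theta_t)\|\le\eta u_t$ for $t<T$. Put $\gamma_t=\|\nabla J(\theta_t)\|$, $S=\eta\sum_{t<T}\gamma_t^2$ and $Z=\sum_{t<T}u_t^2$. Then
\[
S\le\frac{1+Z}{1-2\eta}\qquad\text{and}\qquad\sum_{i=1}^q\gamma_{iw}^2\le(1+3\eta)S+Z .
\]
\end{lemma}
\begin{proof}
By smoothness and $2\eta\gamma_tu_t\le\eta^2\gamma_t^2+u_t^2$,
\[
J(\theta_{t+1})-J(\theta_t)\ge\eta\gamma_t^2-\eta\gamma_tu_t-\tfrac12\eta^2(\gamma_t+u_t)^2\ge\eta(1-2\eta)\gamma_t^2-u_t^2 .
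\]
Summing over $t$ gives the first bound. Smoothness also gives $|\gamma_{t+1}-\gamma_t|\le\eta(\gamma_t+u_t)$, and hence
\[
|\gamma_{t+1}^2-\gamma_t^2|\le(2+3\eta)\eta\gamma_t^2+2u_t^2 .
\]
So the sequence $\gamma_t^2$ has total variation $V\le(2+3\eta)S+2Z$.

For $0\le i\le q$, let $t_i$ minimize $\gamma_t$ over $iw\le t<(i+1)w$. Then $\sum_i\gamma_{t_i}^2\le S/(\eta w)\le\eta S$. For $i\geq1$ we have $t_{i-1}<iw\le t_i$. Thus $2\gamma_{iw}^2$ is at most $\gamma_{t_{i-1}}^2+\gamma_{t_i}^2$ plus the variation between $t_{i-1}$ and $t_i$. Summing gives $\sum_i\gamma_{iw}^2\le\eta S+V/2$.
\end{proof}

\section{The exact value of a secret coin}\label{sec:lower}

\subsection{Method}
We use one-step MDPs with two actions and $d=1$. Larger $d$ is covered by adding parameters that have no effect.

Call a family $(\mathcal M_s)$, indexed by $s\in(\R/P\Z)^q$, \emph{$\lambda$-regular} if its members differ only in the distribution of the initial state, and this state can be generated as $z(s,U)$ from a random variable $U$ such that
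\[
\Pr[z(s,U)\ne z(s',U)]\le\lambda\|s-s'\|_\infty .
\]

In the hard family, $J_s'$ has triangular bumps at the positions $s_1,\dots,s_q$. A bump of height $h$ with slopes $\pm L$ uses up $h^2/L$ of the range $\Delta$. Similar step-like functions appear in query lower bounds \cite{cbs}. One trajectory nearly reveals $s$, so estimation is easy. The difficulty is that $s$ can be chosen so that the bumps lie where the agents will end up. The family is periodic in $\theta$, and the argument uses that disagreement is measured between parameters, as in \cite{jordan,jungle}.

\subsection{Minimax Error}
\begin{theorem}\label{thm:lower}
Fix $m$, $\ell$ and $h_1,\dots,h_m\ge0$ with $\ell\sum_ch_c^2<L\Delta$. There is a family of MDPs with a common policy class, satisfying Assumption \ref{ass:rl}, with the following property. For every fast protocol with an $m$-sided secret coin and no public seed, there are an MDP in the family and an adversary corrupting $o(K)$ agents such that, conditionally on any outcome $c$, with probability $1-o(1)$,
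\[
\|\nabla J(\theta^{(k)})\|+L\diam(\mathcal G)\ge h_c
\]
for every set $\mathcal G$ of more than $K/(\ell+1)+2m\ell+1$ honest agents and every $k\in\mathcal G$. In particular, $\Err_\ell\ge h_c$.
\end{theorem}

The \emph{minimax value} of a loss is the infimum, over fast protocols, of the limit superior as $K\to\infty$ of its worst-case expectation over environments and adversaries.

\begin{corollary}\label{cor:exact}
Suppose there is no public seed.
\begin{enumerate}
\item If the most likely outcome of the coin has probability $p_{\max}$, then the minimax value of $\Err_\ell^2$ is $p_{\max}L\Delta/\ell$. For $b$ fair bits it is $2^{-b}L\Delta/\ell$.
\item If the coin is fair and $L\Delta/(\ell\epsilon^2)$ is not an integer, then the minimax probability of $\Err_\ell>\epsilon$ is
\[
\min\Big\{1,\ \frac1m\Big\lfloor\frac{L\Delta}{\ell\epsilon^2}\Big\rfloor\Big\}.
\]
\end{enumerate}
\end{corollary}

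For the mean squared error, only the min-entropy of the coin matters, and one bit is worth exactly as much as doubling the number of policies.

\begin{remark}
For fixed $\epsilon$, \textsc{DecByzPG} runs for $O(\log K)$ rounds and is fast. With a seed computed from a fixed $\theta_0$, it has $m=1$. Theorem \ref{thm:lower} then applies to every set of more than $K/2+3$ honest agents, with $h_1=0.99\sqrt{L\Delta}$. So against an adaptive adversary and for large $K$, its stationarity and agreement guarantees cannot both survive this implementation of the coin.
\end{remark}

Theorem \ref{thm:lower} and Corollary \ref{cor:exact} are proved in Appendix \ref{app:lower}. We prove their key step here.

\begin{lemma}[Steering]\label{lem:steer}
Let $\mathcal C\subseteq[m]$ and $q=|\mathcal C|\ell$. Consider a $\lambda$-regular family whose coordinates are indexed by the pairs $(c,j)\in\mathcal C\times[\ell]$, and a protocol without a public seed. Put
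\[
Y=\lceil KRn\max\{1,\lambda P\}\rceil,\quad\delta=P/Y,\quad Q=(3K)^{R+1},\quad\Gamma=qR+1+\sqrt{qKR\ln(YQ)/2}.
\]
For every $f>0$ there are an environment $\mathcal M_s$ and an adversary corrupting at most $f$ agents that succeeds with probability at least $1-\Gamma/f$, independently of the coin.

If it succeeds and $c\in\mathcal C$, then for every set $\mathcal G$ of more than $K/(\ell+1)+2q+1$ uncorrupted agents, the interval spanned by their outputs contains a point within $\delta$ of $s_{c,j}$ modulo $P$, for some $j$.
\end{lemma}

For fixed $q,\lambda,P$ and a fast protocol, we have $\Gamma=o(K)$ and $\delta\le P/K$.

\begin{proof}
Collect the randomness that agent $k$ may use in round $r$ in a tape $\omega_{k,r}$. It consists of $n$ copies of $U$ and of uniform variables for actions and private coins. The $KR$ tapes are independent, and their law does not depend on $s$. We may assume that the adversary sees each tape in its round, because it can draw the unobserved part from its conditional law.

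\emph{Step 1: a grid of executions.} Lemma \ref{lem:chain} in Appendix \ref{app:lower} gives vectors $e(x)\in\Z^K$ and sets $O(x)$ of messages, for $x\in\Z$. For $x\in\Z^q$, tapes $\omega$ and an outcome $c$, define a virtual execution. In it, agent $k$ samples from the environment with index $\delta\,(e_k(x_1),\dots,e_k(x_q))$, and the messages in $\bigcup_iO(x_i)$ are dropped. By that lemma:
\begin{itemize}
\item the execution has period $YQ$ in each $x_i$;
\item at most $qR$ agents have messages dropped;
\item each agent's environment index is within $\delta$ of $s(x):=\delta\lfloor x/Q\rfloor$ in every coordinate;
\item changing one $x_i$ by $1$ changes at most one output, because the only agent whose state is affected has all its subsequent messages dropped.
\end{itemize}

\emph{Step 2: a fixed point.} Let $K_j=\lceil jK/(\ell+1)\rceil$ and fix $\omega$. For $i=(c,j)$, let $F_i(x)$ be the $K_j$-th smallest output in the execution $(x,\omega,c)$, minus $s_i(x)$. The outputs are periodic in $x$ and hence bounded. So for a large integer $X$, we have $F_i>0$ when $x_i=-X$ and $F_i<0$ when $x_i=X$.

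Extend $F$ multilinearly to $[-X,X]^q$. By the Poincar\'e--Miranda theorem, a continuous map with these boundary signs has a zero. A unit cell containing the zero has, for each $i$, a vertex with $F_i\ge0$ and a vertex with $F_i\le0$. Let $x$ be its lowest vertex. At any other vertex, at most $q$ outputs differ from those at $x$, and $s_i$ lies in $[s_i(x),s_i(x)+\delta]$. Hence $\omega$ belongs to the following event $A_x$:
\begin{quote}
For each $i=(c,j)$ there is $y_i\equiv s_i(x)\pmod P$ such that in the execution $(x,\omega,c)$, at least $K_j-q$ outputs are at most $y_i+\delta$, and at most $K_j+q$ outputs are less than $y_i$.
\end{quote}
The event $A_x$ depends only on $x$ modulo $YQ$, and these events cover all tapes. So some $x$ has $\Pr[A_x]\ge(YQ)^{-q}$. Fix this $x$, and let the true environment have index $s=s(x)$.

\emph{Step 3: the attack.} Order the tapes by rounds and apply Lemma \ref{lem:tamper}. It converts them online into tapes $\omega'\in A_x$, changing at most $\sqrt{qKR\ln(YQ)/2}$ of them in expectation. The adversary corrupts
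\begin{itemize}
\item at the start, the senders of dropped messages;
\item an agent whose tape is changed, in the round of the change;
\item an agent whose true tape contains a $U$ that yields different states in its virtual environment and in $\mathcal M_s$, in the round of that tape.
\end{itemize}
The expected number of the third kind is at most $KRn\lambda\delta\le1$.

Corrupted agents send exactly what they send in the execution $(x,\omega',c)$. By induction over the rounds, every uncorrupted agent has the same state in the real and in the virtual execution. The set of agents to be corrupted depends only on the tapes and on the adversary's own randomness, and its expected size is at most $\Gamma$. The adversary gives up if it would exceed $f$. By Markov's inequality this has probability at most $\Gamma/f$.

\emph{Step 4: groups.} Suppose the interval spanned by $\mathcal G$ misses $[y_{c,j},y_{c,j}+\delta]$ for every $j$. Put $y_{c,0}=-\infty$ and $y_{c,\ell+1}=\infty$. Then for some $0\le j\le\ell$, all outputs of $\mathcal G$ lie strictly between $y_{c,j}+\delta$ and $y_{c,j+1}$. By $A_x$, at most $K_{j+1}-K_j+2q\le K/(\ell+1)+2q+1$ outputs lie there. This contradicts the size of $\mathcal G$.
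\end{proof}

\section{Decentralized PG with a public seed}\label{sec:public}

\subsection{Method}
A fresh public seed escapes Theorem \ref{thm:lower}, since the environment can no longer be chosen to fit it. The adversary can still make the environment \emph{appear} different. With $\alpha K$ corruptions it can imitate an environment at distance of order $\alpha/\sqrt n$. Knowing the seed, it imitates the one that Lemma \ref{lem:steer} provides, whenever that one is close enough.

The matching protocol stops gradient ascent at a random threshold on the gradient norm. The seed selects the threshold coarsely, and the secret coin perturbs it at scale $n^{-1/2}$.

\subsection{Failure Probability and Sample Complexity}
\begin{theorem}\label{thm:public}
Let the agents have a public seed and a fair $m$-sided secret coin.
\begin{enumerate}
\item For every fast protocol and all sufficiently large $K$, there are a four-state MDP satisfying Assumption \ref{ass:rl} and an adversary such that
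\[
\Pr\Big[\Err_1\ge\frac{\sqrt{L\Delta}}{10}\Big]\ge\frac{\alpha}{101\,m\sqrt n}.
\]
\item For every $\epsilon>0$ there is a protocol with $\lceil\log_2m\rceil+2$ rounds such that, under Assumptions \ref{ass:byz} and \ref{ass:rl} and for every $K$ and $d$,
\[
\Pr[\Err_1>\epsilon]\le C\Big(\frac1{m\sqrt n}+\frac1n\Big).
\]
Here $C$ depends only on $\epsilon,\alpha,L,\Delta,\sigma$.
\end{enumerate}
\end{theorem}

Thus for fixed $\epsilon<\sqrt{L\Delta}/10$ and $m\le\sqrt n$, the minimax failure probability with $n$ trajectories is $\Theta(1/(m\sqrt n))$.

\begin{corollary}\label{cor:public}
A fast protocol that guarantees $\E[\Err_1^2]\le\epsilon^2$ for all large $K$ needs
\[
n=\Omega\Big(\frac{\alpha^2L^2\Delta^2}{m^2\epsilon^4}\Big).
\]
With a public seed alone this is $\Omega(\epsilon^{-4})$. For $n=O(\epsilon^{-3})$, a number $\Theta(\log(1/\epsilon))$ of secret bits is necessary and sufficient, however long the public seed is.
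\end{corollary}

The proofs are in Appendix \ref{app:public}. Our constant $C$ is exponential in $L\Delta/\epsilon^2$. Therefore part 2 does not show that $O(\epsilon^{-4})$ trajectories suffice for mean squared error $\epsilon^2$ with a public seed alone, and we do not know whether they do.

\section{Conclusion}
For fast protocols in large federations, the common coin determines how accurately the agents can agree on a stationary policy. An $m$-sided secret coin gives squared error exactly $L\Delta/m$, and a public seed replaces secret bits only at a polynomial cost in trajectories. Our lower bounds need an adaptive adversary and a number of agents that is large compared with the squared number of rounds. The main open question is whether a public seed alone allows a sample complexity that is polynomial in $1/\epsilon$ and independent of the dimension.

\appendix

\section{Useful Facts}

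\begin{lemma}[Agreement]\label{lem:agree}
Let $C_\alpha=1/(1/3-\alpha)$. Run $\textbf{Agree}_\kappa$, $\kappa\ge1$, on inputs $x^{(1)},\dots,x^{(K)}$. For any vector $\mu$, put $\beta^2=\frac{C_\alpha}K\sum_k\|x^{(k)}-\mu\|^2$. Then all $K$ outputs are within $\beta$ of $\mu$ and within $2^{2-\kappa}\beta$ of each other.
\end{lemma}
\begin{proof}
The rule acts coordinatewise and $\beta^2$ is a sum over coordinates, so it suffices to treat scalars. Let $a\le a'$ be the two order statistics used by some agent in some round. At least $K/3-\alpha K=K/C_\alpha$ true values are at least $a'$, and as many are at most $a$. So $[a,a']$ lies in the range of the true values. In the first round, the same count gives $[a,a']\subseteq[\mu-\beta,\mu+\beta]$.

The intervals of any two agents intersect. Otherwise some point separates them, with more than $2K/3$ entries of one view below it and more than $2K/3$ entries of the other view above it. The views would then differ in more than $K/3$ entries, which is impossible. The midpoints of two intersecting subintervals differ by at most half the length of the enclosing interval. So every round after the first halves the range.
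\end{proof}

\begin{lemma}[Online tampering \cite{marton}]\label{lem:tamper}
Let $\omega_1,\dots,\omega_M$ be independent and let $A$ be an event of positive probability. One can choose each $\omega'_i$ upon seeing $\omega_i$ so that $\omega'\in A$ almost surely and
\[
\E\,|\{i:\omega_i'\ne\omega_i\}|\le\sqrt{\tfrac M2\ln(1/\Pr[A])}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $\omega$ conditioned on $A$. Given $\omega'_{<i}$, couple $\omega_i$ maximally with $\omega_i'\sim\mu(\cdot\mid\omega'_{<i})$. Then $\omega'\sim\mu$. By Pinsker's inequality, step $i$ makes a change with conditional probability at most $\sqrt{D_i/2}$, where $D_i$ is the relative entropy of $\mu(\cdot\mid\omega'_{<i})$ with respect to the law of $\omega_i$. The chain rule gives $\sum_i\E D_i=\ln(1/\Pr[A])$. Now apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Online imitation]\label{lem:imitate}
Let $\rho,\rho'$ be positive distributions on a finite set, and let $z\sim\rho^n$. One can choose each $z_j'$ upon seeing $z_j$ so that $z'\sim\rho'^n$ and $\Pr[z'\ne z]\le2\sqrt{\chi^2(\rho'^n\|\rho^n)}$.
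\end{lemma}
\begin{proof}
Let $\Lambda_j=\prod_{i\le j}\rho'(z_i)/\rho(z_i)$, with $\Lambda_0=1$. Draw $V$ uniformly from $[0,1]$, and copy $z_j$ as long as $V\le\min_{i\le j}\Lambda_i$. A given string $w$ of length $j$ is copied with probability
\[
a(w)=\rho^j(w)\min_{i\le j}\Lambda_i(w)\le\rho'^j(w).
\]
At a step $j$ that is not a copy, extend the string $w$ emitted so far by $y$ with probability proportional to $\rho'^j(wy)-a(wy)$.

Suppose inductively that $w$ is emitted with probability $\rho'^{j-1}(w)$. Then it is emitted and followed by a non-copy with probability $\sum_y(\rho'^j(wy)-a(wy))$. So $wy$ is emitted with probability $\rho'^j(wy)$, as required. Copying stops with probability $1-\E\min_j\Lambda_j\le\E\max_j|\Lambda_j-1|$. By Doob's inequality this is at most $2\sqrt{\E(\Lambda_n-1)^2}$.
\end{proof}

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
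Let $\eta\le1/4$, $w=\lceil\eta^{-2}\rceil$, $T_0=\lceil\sqrt T\rceil$ and $\zeta=\eta^2/\ell$. Take the least $\kappa$ with $4^\kappa\ge256C_\alpha$, and
\[
N=\lceil16C_\alpha\sigma^2T/\zeta\rceil,\qquad B=\lceil32C_\alpha\bar L^2T_0/\zeta\rceil .
\]
The protocol uses $\kappa T$ rounds and at most $\lceil T/T_0\rceil N+TB$ trajectories, as claimed.

\emph{Agreement error.} Write $\theta_t=\theta_t^{(1)}$, let $D_t$ be the diameter of all $K$ iterates, and put
\[
E_t=\frac1K\sum_k\|v_t^{(k)}-\nabla J(\theta_t^{(k)})\|^2 .
\]
Apply Lemma \ref{lem:agree} in iteration $t$ with $\mu=\theta_t+\eta\nabla J(\theta_t)$. Write the resulting $\beta$ as $\eta u_t$, and set $u_{-1}=0$. The hypothesis of Lemma \ref{lem:check} then holds with $q=m\ell$, and we use its notation.

Agent $k$'s proposal is within $2D_t+\eta\|v_t^{(k)}-\nabla J(\theta_t^{(k)})\|$ of $\mu$. Hence
\[
\eta^2u_t^2\le C_\alpha(8D_t^2+2\eta^2E_t),\qquad D_t^2\le\frac{\eta^2u_{t-1}^2}{16C_\alpha}.
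\]
Summing gives $Z\le4C_\alpha\sum_tE_t$. We also get $D_t\le\eta u_{t-1}$, and so for every $k$,
\begin{equation}\label{eq:step}
\|\theta_{t+1}^{(k)}-\theta_t^{(k)}-\eta\nabla J(\theta_t)\|\le\eta(u_t+u_{t-1}).
\end{equation}

\emph{Sampling error.} By \eqref{eq:step} and $S\le2(1+Z)$,
\[
\sum_t\|\theta_{t+1}^{(k)}-\theta_t^{(k)}\|^2\le3\eta S+6\eta^2Z\le2(1+Z).
\]
Within an epoch, $v_t^{(k)}-\nabla J(\theta_t^{(k)})$ is a martingale, since local states cannot be altered and the trajectories are fresh. Each increment contributes to at most $T_0$ iterations. Assumption \ref{ass:rl} therefore gives
\[
\sum_t\E E_t\le\frac{T\sigma^2}N+\frac{2\bar L^2T_0}B(1+\E Z).
\]
All second moments are finite by induction on $t$. So $\E Z\le\zeta/4+\zeta(1+\E Z)/4$, which yields $\E Z\le\zeta$.

\emph{Output.} Let $U_c=\max_{t\in I_c}(u_t+u_{t-1})$, so that $\sum_cU_c^2\le2Z$. Group the agents by the checkpoint they select. By \eqref{eq:step}, a selected $t$ satisfies $\gamma_t\le\min_{t'\in I_c}\gamma_{t'}+2U_c$. The error of its group is at most $\gamma_t+2D_t\le\gamma_t+U_c$. Using $(a+a')^2\le(1+\eta)a^2+2a'^2/\eta$ and Lemma \ref{lem:check},
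\[
\ell\sum_c\Err_\ell(c)^2\le(1+\eta)\sum_{i=1}^{m\ell}\gamma_{iw}^2+\frac{36\ell Z}\eta\le1+O(\eta)+O(\ell Z/\eta).
\]
The last term has expectation $O(\eta)$. It remains to take $\eta$ to be a small multiple of $\min\{\xi,1\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Take $\ell=\xi=1$, and let $m$ be the least power of two with $m\ge2L\Delta/\epsilon^2$. The coin is independent of the run, so $\E[\Err_1^2]\le2L\Delta/m$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Main Result}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $q=m\ell$. Choose $\nu>0$, with $P:=1/\nu$ an integer, so small that the heights $a_{c,j}:=h_c+3\nu$ satisfy $\sum_ia_i^2\le1$. Write $|\cdot|_P$ for distance modulo $P$.

The states are the points $z\in(\nu\Z/P\Z)^q$. For each of them let
\[
\phi_z(\theta)=\max_i\,(a_i-|\theta-z_i|_P)_+ .
\]
This function is $P$-periodic and $1$-Lipschitz, with values in $[0,1]$. Its integral $I_z$ over a period is at most $\sum_ia_i^2\le1$. Define $G_z$ by
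\[
G_z'(\theta)=\frac1{2\nu}\int_{-\nu}^\nu\phi_z(\theta+y)\,dy-\frac{I_z}P,\qquad\min G_z=0 .
\]
Then $G_z$ is periodic and twice continuously differentiable, and $|G_z'|,|G_z''|\le1$. Its range is at most the integral of $(G_z')_+$ over a period, so $0\le G_z\le1$.

The policy plays action $1$ with probability $\pi_\theta(1\mid z)=\frac14+\frac12G_z(\theta)$. Action $1$ has reward $2$ and action $0$ has reward $0$. In $\mathcal M_s$ the state is $z_i=\nu\lfloor s_i/\nu+U_i\rfloor$, with $U$ uniform in $[0,1]^q$. This family is $(q/\nu)$-regular.

The return $J_s=\frac12+\E G_z$ is $1$-smooth and has range at most $1$. Lemma \ref{lem:bandit} gives the rest of Assumption \ref{ass:rl}. Since $|z_i-s_i|_P\le\nu$, averaging over the window loses at most $\nu/2$, and $I_z/P\le\nu$, we have
\[
J_s'(s_{c,j})\ge a_{c,j}-\tfrac52\nu=h_c+\tfrac12\nu .
\]

Apply Lemma \ref{lem:steer} with $\mathcal C=[m]$ and $f=\sqrt{\Gamma K}=o(K)$. The attack succeeds with probability $1-o(1)$, and $\delta\le\nu/2$ for large $K$. On success, the interval spanned by $\mathcal G$ contains a point where $J_s'\ge h_c$. By smoothness, $|J_s'(\theta^{(k)})|\ge h_c-\diam(\mathcal G)$ for every $k\in\mathcal G$.

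Finally, any partition of the honest agents into $\ell$ groups has a group of size at least $(K-f)/\ell$. For large $K$ this exceeds $K/(\ell+1)+2q+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
\textsc{CoinPG} is fast, since its $R$ and $n$ do not depend on $K$.

For part 1, Theorem \ref{thm:upper} gives $\E[\Err_\ell^2]\le p_{\max}(1+\xi)L\Delta/\ell$. Conversely, apply Theorem \ref{thm:lower} with $h_c^2$ just below $L\Delta/\ell$ for the most likely outcome and $h_c=0$ otherwise.

For part 2, let $j=\lfloor L\Delta/(\ell\epsilon^2)\rfloor$. Since $j\ell\epsilon^2<L\Delta$, Theorem \ref{thm:lower} applies with $h_c$ slightly above $\epsilon$ for $\min\{j,m\}$ outcomes. Conversely, if \textsc{CoinPG} has $\Err_\ell(c)>\epsilon$ for $j+1$ outcomes, then $\ell\sum_c\Err_\ell(c)^2$ exceeds $L\Delta$ by a fixed positive margin. By Markov's inequality this has probability $O(\xi)$. Let $\xi\to0$.
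\end{proof}

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:chain}
Let $Q=(3K)^{R+1}$. There are vectors $e(x)\in\Z^K$ and sets $O(x)$ of messages, for $x\in\Z$, with the following properties.
\begin{enumerate}
\item $e(x+Q)=e(x)+(1,\dots,1)$, $O(x+Q)=O(x)$, and $e_k(x)-\lfloor x/Q\rfloor\in\{0,1\}$.
\item The messages in $O(x)$ have at most $R$ distinct senders.
\item At most one change occurs from $x$ to $x+1$. Either an entry $e_a$ changes, and all messages sent by $a$ lie in $O(x)$. Or one message to some agent $a$ enters or leaves the set, and all messages sent by $a$ in later rounds lie in both sets.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a change of the second kind a \emph{move}. If a fixed set of messages is added to both sides of a move, the result is a move or no change.

Let $S(a,r)$ be the set of messages sent by $a$ in rounds $r,\dots,R$. We claim that $\emptyset$ can be turned into $S(a,r)$ by fewer than $(2K+1)^{R+1-r}$ moves, through sets with at most $R+1-r$ senders. This is trivial for $r=R+1$.

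For smaller $r$, first move to $S(a,r+1)$. Then treat each $a'\ne a$ in turn. Keeping the current set $O\subseteq S(a,r)$, follow the path for $S(a',r+1)$ to reach $O\cup S(a',r+1)$. Add the round-$r$ message from $a$ to $a'$, and retrace the path while keeping that message. All sets have at most $1+(R-r)$ senders. If the paths for round $r+1$ have at most $l$ moves, the new path has at most $l+K(2l+1)$ moves. This proves the claim.

Now start from $e=0$ and $O=\emptyset$. For each agent $a$ in turn, move to $S(a,1)$, increase $e_a$ by one, and move back. This takes at most $2K(2K+1)^R\le Q$ changes. Pad the sequence to length $Q$ and extend it to $\Z$ by property 1.
\end{proof}

\begin{lemma}\label{lem:bandit}
Consider a one-step MDP in which action $1$ has reward $\varrho\le2$ and action $0$ has reward $0$. Suppose that for every state, $\psi(\theta)=\pi_\theta(1\mid z)$ lies in $[1/8,7/8]$ and satisfies $|\psi'|,|\psi''|\le1/2$ and $\varrho/2\le4\psi$. Then the REINFORCE estimator satisfies Assumption \ref{ass:rl} with $\sigma=\bar L=4$, and Assumptions 2--5 of \cite{jordan} hold with absolute constants.
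\end{lemma}
\begin{proof}
Both estimators vanish for action $0$. For action $1$ they equal $\varrho\psi'(\theta)/\psi(\theta)$ and $\varrho(\psi'(\theta)-\psi'(\theta'))/\psi(\theta)$. They are unbiased, and bounded by $4$ and $4|\theta-\theta'|$. The first two derivatives of $\log\psi$ and $\log(1-\psi)$ are bounded. Given the state, the importance weight has variance
\[
\frac{(\psi(\theta)-\psi(\theta'))^2}{\psi(\theta)(1-\psi(\theta))}\le3|\theta-\theta'|^2 .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:public}}\label{app:public}

\begin{proof}[Proof of Theorem \ref{thm:public}, part 1]
For $s\in\R/2\pi\Z$, let the state $z\in\{\pm1\}^2$ have independent coordinates with means $\frac12\cos s$ and $\frac12\sin s$. Call its law $\rho_s$. Generating $z$ by thresholding two uniform variables shows that the family is $\frac12$-regular. Let action $1$ have reward $1$ and probability $\frac12+\frac14(z_1\sin\theta-z_2\cos\theta)$, and let action $0$ have reward $0$. Lemma \ref{lem:bandit} applies, and
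\[
J_s(\theta)=\tfrac12+\tfrac18\sin(\theta-s).
\]

For each value of the seed, apply Lemma \ref{lem:steer} with $\mathcal C=\{1\}$, $\ell=1$ and $f=\alpha K/2$. It gives an index $s^*$ and an adversary $\mathcal A$ for $\mathcal M_{s^*}$. For large $K$, uniformly in the seed, $\mathcal A$ succeeds with probability at least $3/4$.

Let $r=\alpha/(16\sqrt n)$, and suppose the true index satisfies $|s-s^*|_{2\pi}\le r$. The Bernoulli parameters lie in $[1/4,3/4]$, and their squared differences sum to at most $r^2/16$. Hence
\[
\chi^2(\rho_{s^*}^n\|\rho_s^n)\le e^{nr^2/3}-1\le nr^2 .
\]

The adversary applies Lemma \ref{lem:imitate} independently to each agent's sequence of initial states. It feeds the resulting states to a virtual federation, which it attacks with $\mathcal A$. This virtual federation has exactly the law of a run in $\mathcal M_{s^*}$.

A real agent is corrupted as soon as $\mathcal A$ corrupts it or its two sequences of states differ. From then on the adversary simulates it and sends its virtual messages. All other agents have the same real and virtual states.

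An agent's sequences differ with probability at most $2r\sqrt n=\alpha/8$, independently of the coin. By Markov's inequality, more than $\alpha K/2$ agents are affected with probability at most $1/4$, and in that case the adversary gives up. So given $c=1$, the whole attack succeeds within the budget $\alpha K$ with probability at least $1/2$.

For large $K$, more than $K/2+3$ agents are honest. On success, their outputs span a point within $\delta$ of $s^*$ modulo $2\pi$. At this point $J_s'\ge\frac18\cos(r+\delta)\ge\frac1{10}$, and so $\Err_1\ge1/10$.

For every seed, a uniformly random $s$ is within $r$ of $s^*$ with probability $r/\pi$. Averaging over $s$ and the seed shows that some fixed $s$ has failure probability at least
\[
\frac r\pi\cdot\frac1m\cdot\frac12\ge\frac\alpha{101\,m\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:public}, part 2]
Let $T=\lceil128/\epsilon^2\rceil$. We may assume $n\ge T$, by enlarging $C$. Consider exact gradient ascent $y_{t+1}=y_t+\nabla J(y_t)$ from $y_0=\theta_0$, and put $\gamma_t=\|\nabla J(y_t)\|$. Since $\sum_t\gamma_t^2\le2$, some $t<T$ has $\gamma_t\le\epsilon/8$. Let $\mu=(y_t,\gamma_t)_{t<T}$.

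Each agent runs this recursion alone with $\lfloor n/T\rfloor$ trajectories per step. It records its iterates and the norms of its gradient estimates in a vector $x^{(k)}$. In each step the distance to $y_t$ at most doubles and gains the sampling error. So $\E\|x^{(k)}-\mu\|^2\le C_1/n$, where $C_1=e^{O(T)}\sigma^2$.

The agents run $\textbf{Agree}_\kappa$ on these vectors with $\kappa=\lceil\log_2m\rceil+2$. By Lemma \ref{lem:agree}, the results are within $\beta$ of $\mu$ and within $\beta/m$ of each other. Here $\beta$ depends only on the trajectories, not on the seed or the adversary, and $\E\beta^2\le C_\alpha C_1/n$.

The seed provides $\vartheta$, uniform in $[\epsilon/4,\epsilon/2]$. After the last round the agents receive $c$ and form the threshold $\vartheta+c/(m\sqrt n)$, which is at most $5\epsilon/8$. Each agent outputs its first iterate whose recorded norm is at most the threshold, or $\theta_0$ if there is none.

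Suppose $\beta\le\epsilon/8$. Then every agent finds such an iterate. If all agents select the same index, then $\Err_1\le5\epsilon/8+3\beta\le\epsilon$.

They select different indices only if, for some $t$, the threshold lies in the interval spanned by their $t$-th norms. This interval has length at most $\beta/m$, so it contains at most $1+\beta\sqrt n$ of the $m$ possible thresholds. It also lies within $\beta$ of $\gamma_t$. So it contains a threshold only if $\vartheta$ falls in an interval of length $2\beta+n^{-1/2}$ determined by $\gamma_t$ and $\beta$. Given $\beta$, this has probability at most $8(1+\beta\sqrt n)/(\epsilon\sqrt n)$. Therefore
\[
\Pr[\Err_1>\epsilon]\le\Pr[\beta>\epsilon/8]+\frac{8T}{\epsilon m\sqrt n}\,\E(1+\beta\sqrt n)^2\le C\Big(\frac1n+\frac1{m\sqrt n}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:public}]
Part 1 of Theorem \ref{thm:public} gives
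\[
\E[\Err_1^2]\ge\frac{\alpha L\Delta}{10100\,m\sqrt n},
\]
which is the bound on $n$. For $n=O(\epsilon^{-3})$ it forces $m=\Omega(\epsilon^{-1/2})$. Corollary \ref{cor:upper} gives sufficiency.
\end{proof}

\end{document}
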